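\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Exceptional Set in Phase Retrieval by Hyperplanes}
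\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that if a frame does phase retrieval in $\RR^d$, then the hyperplanes orthogonal to its vectors determine every signal outside a union of at most $\binom{2d-3}{d-1}$ two-dimensional subspaces. For every $d\ge3$ this number is sharp to within a factor of $4$, even for full spark frames which are arbitrarily close to tight. We also construct real frames doing phase retrieval whose hyperplanes assign the same measurements to $2^{\sqrt{2d}-O(1)}$ different signals. Finally, we show that finiteness is special to real hyperplanes. For frames doing phase retrieval in $\CC^d$, the set of ambiguities of the hyperplanes can have dimension proportional to $d$, and for large $d$ it can be homeomorphic to any prescribed real projective algebraic set. The same is true for real subspaces of codimension two.
\end{abstract}

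\maketitle

\section{Introduction}

Phase retrieval asks us to recover a signal from the magnitudes of its linear measurements. It was formulated for frames by Balan, Casazza and Edidin \cite{BCE}, and for the norms of projections onto subspaces by Cahill, Casazza, Peterson and Woodland \cite{CCPW}. The latter paper showed that phase retrieval can be lost when each subspace is replaced by its orthogonal complement. By \cite{BCCJW}, it survives exactly when the complements do norm retrieval.

The basic case is that of a frame $\Phi=\{\phi_i\}_{i=1}^n$ and its hyperplanes $\Phi^\perp=\{\phi_i^\perp\}_{i=1}^n$. Botelho-Andrade, Casazza, Cheng, Haas, Tran, Tremain and Xu \cite{H} proved that for a scalable real frame, $\Phi$ does phase retrieval if and only if $\Phi^\perp$ does. They also gave counterexamples to both implications for general frames. Tran and Huynh \cite{TH} have recently added further results on norm retrieval by hyperplanes, and a further construction of frames for which both families do phase retrieval. These results concern whether phase retrieval passes to the complements. To our knowledge, how much can be lost when it does not pass has not been determined.

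In this paper we find how far the counterexamples of \cite{H} can be pushed. In Section 3 we prove a form of the theorem of \cite{H} which holds for every real frame: the sets of ambiguities of $\Phi$ and of $\Phi^\perp$ differ in dimension by at most one. If one family does phase retrieval, the other can fail only on finitely many planes through the origin, and at most $\binom{2k-3}{k-1}$ of these lie in any $k$-dimensional subspace. For each $2\le k<d$ we attain this bound for $\Phi^\perp$ with a full spark, nearly tight frame. So for frames doing phase retrieval in $\RR^d$, the largest number of exceptional planes of $\Phi^\perp$ has order $4^d/\sqrt d$.

In Section 4 we show that, in either direction, the failing real family can confuse a superpolynomial number of signals with one another. Here we do not find the exact order. In Section 5 we show that the finiteness theorem does not extend to complex hyperplanes or to real subspaces of codimension two. In both settings, the ambiguities created by passing to complements can form a set of dimension at least $\lfloor(d-5)/6\rfloor$ for $d\ge11$. They can also form a copy of any real projective algebraic set, once $d$ is large enough.

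\section{Preliminaries}

We collect here the definitions and results that we will use. Throughout, $\FF$ is $\RR$ or $\CC$, $d\ge2$, and Hermitian means symmetric when $\FF=\RR$. A \emph{plane} is a two-dimensional linear subspace.

\begin{definition}
A {\bf frame} for $\FF^d$ is a finite spanning family $\Phi=\{\phi_i\}_{i=1}^n$, whose vectors we take to be non-zero. Its {\bf frame bounds} are the extreme eigenvalues of $\sum_i\phi_i\phi_i^*$. It is {\bf tight} if these agree, {\bf scalable} if some family $\{s_i\phi_i\}$ is a tight frame, and {\bf full spark} if any $d$ of its vectors are independent.
\end{definition}

\begin{definition}
A finite family of subspaces $\cW=\{W_i\}$ with orthogonal projections $P_i$ does {\bf phase retrieval} if $\|P_ix\|=\|P_iy\|$ for all $i$ implies $x=cy$ with $|c|=1$. We write $\cW^\perp=\{W_i^\perp\}$, and we identify a frame with the lines spanned by its vectors.
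\end{definition}

\begin{theorem}[\cite{BCE}]\label{bce}
A full spark frame for $\RR^d$ with at least $2d-1$ vectors does phase retrieval.
\end{theorem}

We measure failure by the low rank matrices in the kernel of the measurements, as in \cite{BCMN,HMW} and \cite[Section 4]{H}.

\begin{definition}
The {\bf ambiguity set} of $\cW$ is
\[
\cZ(\cW)=\{\RR Q:\ Q=Q^*\ne0,\ \operatorname{rank}Q\le2,\ \tr(P_iQ)=0\text{ for all }i\}.
\]
It is an algebraic subset of a real projective space. We put $\dim\emptyset=-1$.
\end{definition}

Two signals $u,v$ have the same measurements exactly when $\tr(P_i(uu^*-vv^*))=0$ for all $i$. A semidefinite $Q$ can occur in $\cZ(\cW)$ only if some non-zero vector is killed by every $P_i$. Hence $\cW$ does phase retrieval if and only if $\cZ(\cW)=\emptyset$.

Let $\Phi$ be a frame for $\RR^d$. No non-zero vector is killed by all the projections of $\Phi$, or by all those of $\Phi^\perp$. So each $Q$ occurring in either ambiguity set is indefinite. Thus $Q=xy^T+yx^T$ with $x,y$ independent and unique up to order and scaling. The equations for $\cZ(\Phi)$ and $\cZ(\Phi^\perp)$ become, respectively,
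\begin{align}
\langle x,\phi_i\rangle\langle y,\phi_i\rangle&=0&&(1\le i\le n),\label{A}\\
\langle x,\phi_i\rangle\langle y,\phi_i\rangle&=\langle x,y\rangle\|\phi_i\|^2&&(1\le i\le n).\label{B}
\end{align}
We call $\spn\{x,y\}$ an {\bf exceptional plane} of the family in question. The signals $\alpha x\pm\beta y$ have the same measurements. Conversely, if $u\ne\pm v$ have the same measurements, then $\spn\{u+v,u-v\}$ is exceptional. So the signals which are not determined up to sign form a dense subset of the union of the exceptional planes. When the ambiguity set is finite, its points have distinct planes, since two points with the same plane would span a line of ambiguities.

We need the projective dimension theorem and B\'ezout's inequality.

\begin{theorem}[{\cite[Theorem I.7.2]{Ha}, \cite[Section 12.3]{Fu}}]\label{ag}
Let $V\subset\PP^N(\CC)$ be an irreducible variety of dimension $m$.
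\begin{enumerate}
\item If $m\ge1$, every hyperplane meets $V$ in a non-empty set of dimension at least $m-1$.
\item If a linear subspace meets $V$ in a finite set, this set has at most $\deg V$ points.
\end{enumerate}
\end{theorem}

The Segre variety $\PP^{k-1}\times\PP^{k-1}$ has degree $\binom{2k-2}{k-1}$. Edidin \cite{ED} used this degree to prove that at least $2d-1$ subspaces are needed for phase retrieval in $\RR^d$ when $d-1$ is a power of two.

The question we study is the following.

\begin{prob}
If $\cW$ does phase retrieval, how large can $\cZ(\cW^\perp)$ be?
\end{prob}

\section{Exceptional Planes of Real Hyperplanes}

We begin with a comparison which needs no scalability.

\begin{theorem}\label{dim}
For every frame $\Phi$ in $\RR^d$,
\[
|\dim\cZ(\Phi)-\dim\cZ(\Phi^\perp)|\le1.
\]
\end{theorem}

\begin{proof}
Extend the inner product bilinearly to $\CC^d$. In $\PP^{d-1}(\CC)\times\PP^{d-1}(\CC)$, let $A$, $B$ and $H$ be the solution sets of \eqref{A}, of \eqref{B} and of $\langle x,y\rangle=0$. Then
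\[
A\cap H=B\cap H.
\]
The real points $A(\RR)$ and $B(\RR)$ map two-to-one onto $\cZ(\Phi)$ and $\cZ(\Phi^\perp)$, so it suffices to compare their dimensions.

For $I\subset\{1,\dots,n\}$ let $U_I=\{\phi_i:i\in I\}^\perp\subset\RR^d$. The set $A$ is the union of the complexifications of the products $\PP(U_I)\times\PP(U_{I^c})$. Hence
\[
a:=\dim A(\RR)=\dim_\CC A.
\]
In the Segre embedding $H$ is a hyperplane section. Applying Theorem \ref{ag}(1) to the components of $B$ gives
\begin{equation}\label{up}
\dim B(\RR)\le\dim_\CC B\le\dim_\CC(B\cap H)+1\le a+1.
\end{equation}

It remains to see that $\dim B(\RR)\ge a-1$, which is trivial if $a\le0$. Otherwise choose a product $\PP(U_I)\times\PP(U_{I^c})$ of dimension $a$ with, say, $\dim U_{I^c}\ge2$. For each $[x]\in\PP(U_I)$, the points $[y]\in\PP(U_{I^c})$ with $y\perp x$ form a non-empty projective subspace of codimension at most one. All these pairs lie in $B(\RR)$.
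\end{proof}

The examples of \cite{H} show that the difference in Theorem \ref{dim} takes both values $\pm1$.

\begin{theorem}\label{finite}
Let $\Phi$ be a frame in $\RR^d$, and suppose that one of $\Phi$, $\Phi^\perp$ does phase retrieval. Then for $2\le k\le d$, each $k$-dimensional subspace contains at most $\binom{2k-3}{k-1}$ exceptional planes of the other family. In particular, the other family determines every signal outside a union of at most $\binom{2d-3}{d-1}$ planes.
\end{theorem}

\begin{proof}
We keep the notation above. If $\Phi$ does phase retrieval then $a=-1$, and \eqref{up} shows that the complex set $B$ is finite. If $\Phi^\perp$ does phase retrieval then $a\le0$, so the complex set $A$ is finite.

Let $\dim E=k$. Restricting $x$ and $y$ to the complexification of $E$, we obtain a finite linear section of $\PP^{k-1}\times\PP^{k-1}$. By Theorem \ref{ag}(2) it has at most $\binom{2k-2}{k-1}=2\binom{2k-3}{k-1}$ points. Each exceptional plane in $E$ accounts for two of them, namely $([x],[y])$ and $([y],[x])$.
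\end{proof}

\begin{corollary}\label{cor}
Under the hypothesis of Theorem \ref{finite}:
\begin{enumerate}
\item For all $\phi$ outside a finite union of quadric cones, both $\Phi\cup\{\phi\}$ and its hyperplanes do phase retrieval.
\item For either family, at most $2^{d-1}$ signals, counted up to sign, have the same measurements.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) For each of the finitely many ambiguities, \eqref{A} or \eqref{B} is a non-trivial quadratic equation in the new vector $\phi$.

(2) Suppose that $N$ signals have the same measurements. Those which lie in the exceptional plane of $\RR Q$ have their matrices $uu^T$ on one affine line with direction $Q$. On this line the $2\times2$ determinant is a polynomial of degree two, so there are at most two such signals. Every pair of our signals lies in an exceptional plane. Hence $\binom N2\le\binom{2d-3}{d-1}\le2^{2d-4}$, which gives the claim.
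\end{proof}

Next we show that Theorem \ref{finite} is sharp for every $k<d$. Let us first explain the construction. If $x,y$ are polynomials and the measurements are point evaluations, then the left side of \eqref{B} depends only on the product $xy$. So all factorizations of one polynomial behave alike, much as in one-dimensional Fourier phase retrieval. We arrange that $\langle x,y\rangle$ also depends only on the product, and we use the remaining $d-k$ coordinates to give the frame vectors the lengths which \eqref{B} demands.

\begin{theorem}\label{sharp}
Let $2\le k<d$, $n\ge2d-1$ and $0<\epsilon<1$. There is a full spark frame $\Phi$ of $n$ vectors in $\RR^d$, with frame bounds in $(1-\epsilon,1+\epsilon)$, such that some $k$-dimensional subspace contains exactly $\binom{2k-3}{k-1}$ exceptional planes of $\Phi^\perp$.
\end{theorem}

\begin{proof}
Let $E$ be the space of real polynomials of degree less than $k$, and let $q(s)=\prod_{j=1}^{2k-2}(s-j)$. For $\tau\ge0$, give $E\oplus\RR^{d-k}$ the Euclidean norm
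\[
\|(f,b)\|_\tau^2=\sum_{j=1}^{2k-2}f(j)^2+\tau\frac{f(0)^2}{q(0)}+\|b\|^2.
\]
This is a norm because $2k-2\ge k$ and $q(0)>0$. Let $e_s\in E$ represent evaluation at $s$. Then $K_\tau(s)=\|e_s\|_\tau^2$ is a positive polynomial in $s$ whose coefficients are continuous in $\tau\ge0$. For $\tau>0$ put $R=q/\tau-K_\tau$ and
\[
\Gamma=\left\{c\left(e_s,\sqrt{R(s)}\,\omega\right):\ c\in\RR,\ R(s)>0,\ \omega\in\RR^{d-k},\ \|\omega\|=1\right\}.
\]
We will choose $\Phi$ inside $\Gamma$.

\emph{Step 1: the exceptional planes.} Suppose that $f,g\in E$ and $fg=q$. Then $\langle f,g\rangle_\tau=\tau$. A vector $\phi\in\Gamma$ with parameters $c,s,\omega$ has $\|\phi\|_\tau^2=c^2q(s)/\tau$. Therefore
\[
\langle f,\phi\rangle_\tau\langle g,\phi\rangle_\tau=c^2q(s)=\langle f,g\rangle_\tau\|\phi\|_\tau^2,
\]
which is \eqref{B}. Splitting the roots of $q$ into two sets of size $k-1$ gives $\binom{2k-3}{k-1}$ different unordered pairs $\{[f],[g]\}$.

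\emph{Step 2: general position.} We claim that for $(f,b)\ne0$, the vectors of $\Gamma$ which are not orthogonal to $(f,b)$ are dense in $\Gamma$. The inner product in question is
\[
c\left(f(s)+\sqrt{R(s)}\,\langle b,\omega\rangle\right).
\]
If $b=0$ the claim is clear. If $b\ne0$, the unit vectors $\omega$ with $\langle b,\omega\rangle\ne0$ are dense in the sphere. For such $\omega$ the polynomial $f^2-\langle b,\omega\rangle^2R$ is positive at $s=1$, since $R(1)=-K_\tau(1)<0$. So it has finitely many zeros, and the claim follows. Consequently $\Gamma$ minus any finite union of proper subspaces is dense in $\Gamma$.

\emph{Step 3: near tightness.} For small $\tau$, the polynomial $q-\tau K_\tau$ changes sign at points $s_1,\dots,s_{2k-2}$ with $s_j\to j$ as $\tau\to0$. Also $R(0)\to+\infty$. Let $\{\omega_l\}$ be the standard basis of $\RR^{d-k}$. The $d+k-2$ vectors
\[
(e_{s_j},0),\qquad \left(e_0/\sqrt{R(0)},\,\omega_l\right)
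\]
lie in the closure of $\Gamma$. The sum of the squares of their inner products with $(f,b)$ is
\[
\sum_jf(s_j)^2+\sum_l\left(f(0)/\sqrt{R(0)}+b_l\right)^2.
\]
As $\tau\to0$, both this quadratic form and $\|(f,b)\|_\tau^2$ converge to the positive definite form $\|(f,b)\|_0^2$. Fix $\tau>0$ so small that these vectors have frame bounds in $(1-\epsilon,1+\epsilon)$.

Append zero vectors until there are $n$ vectors. Using Step 2, replace them one at a time by nearby vectors of $\Gamma$, each outside the span of any $d-1$ or fewer of the vectors already chosen. If the changes are small, the resulting full spark frame $\Phi$ still has frame bounds in $(1-\epsilon,1+\epsilon)$.

By Theorem \ref{bce}, $\Phi$ does phase retrieval, so $\cZ(\Phi^\perp)$ is finite. Hence the pairs in Step 1 span distinct exceptional planes in $E$. By Theorem \ref{finite} there are no others in $E$.
\end{proof}

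\begin{corollary}
For $d\ge3$, let $e(d)$ be the largest number of exceptional planes of $\Phi^\perp$ among frames $\Phi$ doing phase retrieval in $\RR^d$. Then
\[
\frac14\binom{2d-3}{d-1}<\binom{2d-5}{d-2}\le e(d)\le\binom{2d-3}{d-1}.
\]
In particular, $e(d)$ has order $4^d/\sqrt d$.
\end{corollary}

\begin{proof}
Take $k=d-1$ in Theorem \ref{sharp}, and apply Theorem \ref{finite}. The ratio of the two binomial coefficients is $(4d-6)/(d-1)<4$.
\end{proof}

Thus the hyperplanes of a full spark frame with $2d-1$ vectors have no exceptional plane if the frame is tight \cite{H}, but they can have exponentially many if the frame is only nearly tight.

\section{Many Signals with the Same Measurements}

Our remaining examples are built from linear maps which are not projections. We first show how to turn them into projections by a Naimark type dilation. We make no attempt to keep the number of subspaces small.

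\begin{notation}
For a Hermitian form $h(x)=x^*Hx$ on a finite-dimensional space $E$ and a Hermitian matrix $Q$, we write $h[Q]=\tr(HQ)$. Thus $h[xx^*]=h(x)$. Regarding $Q$ as a real combination of tensors $xx^*$, this number depends on neither a basis nor an inner product. If $E$ has an inner product, then $\tr Q$ is the value of the form $\|x\|^2$ on $Q$. For a linear map $T:E\to\FF^k$ we put $h_T(x)=\|Tx\|^2$.
\end{notation}

\begin{lemma}\label{dilate}
Let $E,E'$ be finite-dimensional Hilbert spaces over $\FF$ with $\dim E'\ge3$, and let $k\in\{1,2\}$. Let $\mathcal T$ be a non-empty set of linear maps $E\to\FF^k$ of norm less than $1$, whose kernels intersect in $\{0\}$. There is a finite family of $k$-dimensional subspaces of $E\oplus E'$, with projections $P_i$, such that for each $t\in\RR$ and each Hermitian $Q$ of rank at most two the following are equivalent:
\begin{enumerate}
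\item $\tr(P_iQ)=t$ for all $i$.
\item $Q=Q_0\oplus0$, and $h_T[Q_0]=t$ for all $T\in\mathcal T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $T\in\mathcal T$, the matrix $D=(I-TT^*)^{1/2}$ is invertible. For each isometry $\Omega:\FF^k\to E'$, the map $z\mapsto(T^*z,\Omega Dz)$ is an isometry. Let $P$ be the projection onto its range. If $Q=\begin{pmatrix}Q_0&Q_1\\Q_1^*&Q_2\end{pmatrix}$, then
\[
\tr(PQ)=h_T[Q_0]+2\re\tr(DTQ_1\Omega)+\tr(Q_2\Omega D^2\Omega^*).
\]
Choose finitely many of these projections which have the same affine hull as all of them. Clearly (2) implies (1).

Assume (1). Then $\tr(PQ)=t$ for all $T$ and $\Omega$. Replacing $\Omega$ by $-\Omega$ shows that the middle term vanishes. The isometries span all linear maps $\FF^k\to E'$ over $\RR$, so $DTQ_1=0$ for every $T$. Hence $Q_1=0$.

The last term is now independent of $\Omega$. Choose $\Omega D^2\Omega^*$ to be diagonal in an eigenbasis of $Q_2$. Since $k<\dim E'$, we may place a positive entry and a zero entry in any two given positions, and we may also interchange them. It follows that all eigenvalues of $Q_2$ are equal. As $\operatorname{rank}Q_2\le2<\dim E'$, we get $Q_2=0$, and (2) follows.
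\end{proof}

\begin{proposition}\label{lift}
Let $E$ be a finite-dimensional vector space over $\FF$, let $k\in\{1,2\}$, and let $\mathcal T$ be a non-empty set of linear maps $E\to\FF^k$. Let $\cC$ be the set of non-zero Hermitian $Q$ of rank at most two for which $h_T[Q]$ is independent of $T$. Assume that this common value is non-zero for each $Q\in\cC$.

Then for every positive definite form $G$ on $E$ and every $d\ge\dim E+3$, there are an embedding $E\subset\FF^d$ and a family $\cW$ of $k$-dimensional subspaces doing phase retrieval in $\FF^d$ such that
\[
\cZ(\cW^\perp)=\{\RR Q:\ Q\in\cC,\ G[Q]=0\}.
\]
\end{proposition}

\begin{proof}
We may assume that $\mathcal T$ is finite, by passing to a subset whose forms $h_T$ have the same affine hull. The assumption on $\cC$ implies that the kernels intersect in $\{0\}$. Fix $T_0\in\mathcal T$ and give $E$ the norm $\|x\|^2=\lambda G(x)+h_{T_0}(x)$, with $\lambda>0$ so large that every $T$ has norm less than $1$. Let $\cW$ be given by Lemma \ref{dilate}.

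Taking $t=0$ in the lemma shows that $\cZ(\cW)=\emptyset$. Taking $t=\tr Q$ shows that $\RR Q\in\cZ(\cW^\perp)$ if and only if $Q\in\cC$ and
\[
h_{T_0}[Q]=\tr Q=\lambda G[Q]+h_{T_0}[Q].\qedhere
\]
\end{proof}

We now construct a large set of signals which can be confused with one another, while creating only finitely many ambiguities. Fix $r\ge2$. Let $E$ be the space of real symmetric $r\times r$ matrices with constant diagonal, and let
\[
X=\{\varepsilon\varepsilon^T:\varepsilon\in\{\pm1\}^r\}\subset E.
\]
Then $\dim E=\binom r2+1$, and $X$ consists of $2^{r-1}$ pairwise non-proportional matrices. Let $\cB$ consist of the linear forms $S\mapsto S_{ab}$ and
\begin{equation}\label{chsh}
S\mapsto\tfrac12(\sigma_1S_{ac}+\sigma_2S_{ae}+\sigma_3S_{bc}+\sigma_4S_{be}),\qquad\sigma_j=\pm1,\quad\sigma_1\sigma_2\sigma_3\sigma_4=-1,
\end{equation}
for all indices $a,b,c,e$. The forms \eqref{chsh} are those of the CHSH inequality \cite{CHSH}. On $X$, the four terms in \eqref{chsh} are signs with product $-1$. So every form in $\cB$ takes only the values $\pm1$ on $X$. Since the elements of $E$ are themselves matrices, we write $S\otimes S$ for the tensor previously denoted $xx^*$.

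\begin{lemma}\label{boolean}
If $Q$ has rank at most two and $h_\ell[Q]=0$ for all $\ell\in\cB$, then $Q$ is a multiple of $U\otimes U-V\otimes V$ for some $U,V\in X$.
\end{lemma}

\begin{proof}
Assume $Q\ne0$. Since $\cB$ spans $E^*$, $Q$ is indefinite. So $Q=S\otimes S-S'\otimes S'$, where $S'\ne\pm S$ and $|\ell(S)|=|\ell(S')|$ for all $\ell\in\cB$. Multiply the square of \eqref{chsh} by $\sigma_1\sigma_4$ and average over the eight choices of signs. The result is $\frac12(S_{ac}S_{be}-S_{ae}S_{bc})$. Hence $S$ and $S'$ have the same $2\times2$ minors, that is, $\wedge^2S=\wedge^2S'$. In particular, if one of them has rank at least two, they have the same range.

We claim that $S,S'\in\spn\{U,V\}$ for some distinct $U,V\in X$. If both have rank at most one, each is a multiple of an element of $X$, and the claim holds. If the rank is at least three, then on the common range the operator $S^{-1}S'$ induces the identity on $\wedge^2$. It preserves every plane and hence every line, so it is $\pm I$. This was excluded.

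Suppose the rank is two. Write $S_{ab}=\beta(p_a,p_b)$ and $S'_{ab}=\beta'(p_a,p_b)$, where the $p_a$ span $\RR^2$ and $\beta,\beta'$ are symmetric bilinear forms. Then $\det\beta=\det\beta'\ne0$. After changing the sign of $S'$ if necessary, $S$ and $S'$ have the same diagonal entry $\gamma$. The non-zero quadratic form $\beta-\beta'$ vanishes at each $p_a$, so the $p_a$ lie on two lines.

If $\gamma=0$, then $\beta$ and $\beta'$ both vanish on these lines. They are then proportional with equal determinants, giving $S'=\pm S$. So $\gamma\ne0$, and all the $p_a$ lie in a set $\{\pm p,\pm p'\}$ with $p,p'$ independent. The elements of $E$ whose range lies in that of $S$ therefore form a two-dimensional space. This space contains two elements of $X$, coming from the linear forms on $\RR^2$ with values $(1,1)$ and $(1,-1)$ at $(p,p')$. This proves the claim.

Write $S=\lambda U+\mu V$. A diagonal entry of $S$ equals $\lambda+\mu$, and an entry at which $U$ and $V$ differ equals $\pm(\lambda-\mu)$. The entries of $S'$ have the same absolute values, so $S'=\pm(\mu U+\lambda V)$. Thus $Q=(\lambda^2-\mu^2)(U\otimes U-V\otimes V)$.
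\end{proof}

\begin{theorem}\label{list}
Let $r\ge2$ and $d\ge\binom r2+4$.
\begin{enumerate}
\item There is a frame $\Phi$ doing phase retrieval in $\RR^d$ for which $2^{r-1}$ pairwise non-proportional signals have the same measurements under $\Phi^\perp$.
\item There is a frame $\Phi$ such that $\Phi^\perp$ does phase retrieval in $\RR^d$, while $2^{r-1}$ pairwise non-proportional signals have the same measurements under $\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $\rho\in E^*$ so that the numbers $\rho(U)^2$, $U\in X$, are distinct. Take $\rho$ so small that
\[
G(S)=r^{-2}\sum_{a,b}S_{ab}^2-\rho(S)^2
\]
is positive definite. Note that $G(U)=1-\rho(U)^2$ for $U\in X$.

(1) By Lemma \ref{boolean} and the choice of $\rho$, the set $\mathcal T=\cB\cup\{\rho\}$ satisfies the hypothesis of Proposition \ref{lift}. Let $\Phi$ be the resulting frame. Put $x_U=(1-\rho(U)^2)^{-1/2}U$ for $U\in X$. Then
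\[
G(x_U)=1,\qquad \ell(x_U)^2=\rho(x_U)^2+1\quad(\ell\in\cB).
\]
So for $U\ne V$, the tensor $Q=x_U\otimes x_U-x_V\otimes x_V$ lies in $\cC$ and has $G[Q]=0$. Hence all the $x_U$ have the same measurements under $\Phi^\perp$.

(2) Give $E$ the squared norm $\lambda G$ with $\lambda$ large, and apply Lemma \ref{dilate} to $\mathcal T=\cB\cup\{0\}$. The case $t=0$ shows that the resulting lines span $\RR^d$ and that all $U\in X$ have the same measurements. Let $\Phi$ be the corresponding frame.

Suppose $\RR Q\in\cZ(\Phi^\perp)$, and apply the lemma with $t=\tr Q$. The map $T=0$ forces $t=0$. By Lemma \ref{boolean}, $Q$ is then a non-zero multiple of some $U\otimes U-V\otimes V$ with $U\ne V$. But this tensor has trace $\lambda(\rho(V)^2-\rho(U)^2)\ne0$, a contradiction.
\end{proof}

\begin{remark}
For $d\ge6$ we may take $r=\lfloor\sqrt{2d-8}\rfloor$. Together with Corollary \ref{cor}, this places the largest number of mutually confused signals between $2^{\sqrt{2d}-O(1)}$ and $2^{d-1}$. We do not know whether it is exponential in $d$.
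\end{remark}

\section{Examples in $\CC^d$ and in Codimension Two}

The proof of Theorem \ref{finite} works because the complex solutions of \eqref{A} have the same dimension as the real ones. In this section we show that the theorem itself fails for complex vectors and for real subspaces of dimension two. Both examples come from one construction, in which the ambiguities are the solutions of a system of $2\times2$ determinantal equations.

Let $M\cong\RR^4$ be the space of real $2\times2$ matrices. We regard a linear map $g:\RR^m\to M$ also as a real $4\times m$ matrix.

\begin{proposition}\label{det}
Let $\cG$ be a non-empty set of linear maps $\RR^m\to M$ with the following properties.
\begin{enumerate}
\item[(i)] If $N$ is a complex Hermitian matrix of rank at most two and $gNg^T=0$ for all $g\in\cG$, then $N=0$.
\item[(ii)] If $u\in\RR^m$ and $\det g(u)=0$ for all $g\in\cG$, then $u=0$.
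\end{enumerate}
Put
\[
Y(\cG)=\{[u]\in\PP^{m-1}(\RR):\ \det g(u)\text{ is independent of }g\in\cG\}.
\]
For every $d\ge2m+3$ there are a family of lines in $\CC^d$ and a family of planes in $\RR^d$ such that each of these families $\cW$ does phase retrieval and $\cZ(\cW^\perp)$ is semialgebraically homeomorphic to $Y(\cG)$.
\end{proposition}

\begin{proof}
\emph{Step 1: linear forms on $M$.} For $\xi,\eta\in\RR^2$, let $\xi\otimes\eta$ be the form $U\mapsto\xi^TU\eta$. Call a pair $(\xi\otimes\eta,\xi'\otimes\eta')$ \emph{aligned} if $\xi=\xi'$ or $\eta=\eta'$. A bilinear form on $M^*$ which vanishes on all aligned pairs is alternating in $(\xi,\xi')$ and in $(\eta,\eta')$. So it is a multiple of
\[
\Delta(\xi\otimes\eta,\xi'\otimes\eta')=\det(\xi,\xi')\det(\eta,\eta').
\]
The form $\Delta$ is symmetric and has rank four.

Call a quadruple $(a_1,a_2,b_1,b_2)$ of real linear forms on $M$ \emph{admissible} if $a_1b_1+a_2b_2=\det$. As functions on $M$,
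\[
(\xi\otimes\eta)(\xi'\otimes\eta')-(\xi'\otimes\eta)(\xi\otimes\eta')=\det(\xi,\xi')\det(\eta,\eta')\,\det.
\]
Hence every linearly independent aligned pair occurs as $(a_1,a_2)$ in an admissible quadruple. Interchanging $a_j$ with $b_j$ preserves admissibility, so the pair also occurs as $(b_1,b_2)$ and as $(a_1,b_2)$.

\emph{Step 2: the measurements.} Let $E=\CC^m\oplus\CC^m$, and let $\mathcal T$ consist of the forms
\[
T(x,y)=(a_1+ia_2)gx+(b_1+ib_2)gy,
\]
where $g\in\cG$ and $(a_1,a_2,b_1,b_2)$ is admissible. For $u\in\RR^m$ put
\[
Q_u=\begin{pmatrix}0&uu^T\\uu^T&0\end{pmatrix}.
\]
Then $h_T[Q_u]=2\det g(u)$. We will show that the set $\cC$ of Proposition \ref{lift} is
\begin{equation}\label{C}
\cC=\{\pm Q_u:\ [u]\in Y(\cG)\}.
\end{equation}
The inclusion $\supset$ is clear.

\emph{Step 3: the reverse inclusion.} Let $Q=\begin{pmatrix}Q_1&N\\N^*&Q_2\end{pmatrix}\in\cC$. Fix $g\in\cG$, and regard
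\[
A=gQ_1g^T,\qquad B=gQ_2g^T,\qquad C=gNg^T
\]
as complex-valued bilinear forms on $M^*$. Then
\begin{align*}
h_T[Q]={}&A(a_1,a_1)+A(a_2,a_2)+2\im A(a_1,a_2)\\
&+B(b_1,b_1)+B(b_2,b_2)+2\im B(b_1,b_2)\\
&+2\re\big(C(a_1,b_1)+C(a_2,b_2)\big)+2\im\big(C(a_1,b_2)-C(a_2,b_1)\big).
\end{align*}
This number is unchanged when we pass to the admissible quadruple $(\lambda a_1,\mu a_2,b_1/\lambda,b_2/\mu)$. Comparing coefficients of the resulting Laurent polynomial in $\lambda,\mu$ gives
\[
A(a_1,a_1)=B(b_1,b_1)=\im A(a_1,a_2)=\im B(b_1,b_2)=\im C(a_1,b_2)=0.
\]
It also shows that $h_T[Q]=2\re(C(a_1,b_1)+C(a_2,b_2))$. The quadruple $(a_1,a_2,b_1-a_2,b_2+a_1)$ is admissible as well, so
\[
\re C(a_1,a_2)=\re C(a_2,a_1).
\]
By Step 1 and continuity, the forms $\im A$, $\im B$, $\im C$ and $\re(C-C^T)$ vanish on all aligned pairs. So do the symmetric forms $\re A$ and $\re B$, by polarization, because the sum of an aligned pair is again of the form $\xi\otimes\eta$. Thus $A$, $B$, $\im C$ and $\re(C-C^T)$ are multiples of $\Delta$.

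Since $A$ and $B$ have rank at most two, they vanish. This holds for every $g$, so (i) gives $Q_1=Q_2=0$. It follows that $\operatorname{rank}N\le1$. Then $\im C$ has rank at most two and vanishes. The skew form $\re(C-C^T)$ vanishes because $\Delta$ is symmetric. Hence $gNg^T$ is real and symmetric for every $g$.

Applying (i) to $i(N-N^*)$ shows that $N$ is Hermitian. Applying (i) to $N-\overline N$ then shows that $N$ is real. So $N=\pm uu^T$ for some $u\in\RR^m$, and \eqref{C} follows.

\emph{Step 4: conclusion.} By (ii), the common value $2\det g(u)$ is non-zero for $[u]\in Y(\cG)$. The form $G(x,y)=\|x\|^2+\|y\|^2$ has $G[Q_u]=0$ for every $u$. Proposition \ref{lift} with $\FF=\CC$ and $k=1$ now gives the required lines, the homeomorphism being $[u]\mapsto\RR Q_u$.

For the real case, restrict each $T$ to $\RR^m\oplus\RR^m$ and regard it as a map into $\CC=\RR^2$. This does not change $h_T[Q]$ for real symmetric $Q$, and the matrices in \eqref{C} are real. So $\cC$ is unchanged, and we apply Proposition \ref{lift} with $\FF=\RR$ and $k=2$.
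\end{proof}

Different points $[u]$ give matrices $Q_u$ with different ranges. So in this construction $Y(\cG)$ parametrizes distinct planes of ambiguous signals.

Our first application shows that the ambiguity set can have any topology which its definition allows. It uses a homogeneous version of Cohn's matrix \cite{Co}.

\begin{theorem}\label{universal}
Let $Y$ be a non-empty algebraic subset of a real projective space. For all sufficiently large $d$ there is a frame $\Phi$ doing phase retrieval in $\CC^d$ such that $\cZ(\Phi^\perp)$ is homeomorphic to $Y$. There is also a family $\cW$ of planes doing phase retrieval in $\RR^d$ such that $\cZ(\cW^\perp)$ is homeomorphic to $Y$.
\end{theorem}

\begin{proof}
After a Veronese embedding we may assume that
\[
Y=\{[z]\in\PP^{p-1}(\RR):\ z^TA_jz=0\text{ for all }j\}
\]
for some symmetric matrices $A_j$. Let $L\cong\RR^m$ be the space of real symmetric $p\times p$ matrices $S$ with $\tr(A_jS)=0$ for all $j$. Let $\cG$ consist of the maps
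\[
g_{a,b}(S)=\begin{pmatrix}\tr S+a^TSb&a^TSa\\-b^TSb&\tr S-a^TSb\end{pmatrix},\qquad a,b\in\RR^p.
\]
We have
\[
\det g_{a,b}(S)=(\tr S)^2+(a^TSa)(b^TSb)-(a^TSb)^2.
\]
This is independent of $a,b$ exactly when $\operatorname{rank}S\le1$. In that case it equals $(\tr S)^2$, which is positive unless $S=0$. Thus (ii) holds, and $[z]\mapsto[zz^T]$ is a homeomorphism from $Y$ onto $Y(\cG)$.

The forms $\alpha_a(S)=a^TSa$ span $L^*$. One entry of $g_{a,b}Ng_{a,b}^T$ is $-N(\alpha_a,\alpha_b)$, so (i) holds too. Now apply Proposition \ref{det}.
\end{proof}

The dimension $d$ in this proof is at least quadratic in $\dim Y$. Our last example brings it down to linear. This is the best possible order, since the Hermitian $d\times d$ matrices of rank at most two form a set of real dimension $4d-4$.

\begin{theorem}\label{linear}
Let $r\ge1$ and $d\ge6r+5$. There is a frame $\Phi$ doing phase retrieval in $\CC^d$ with $\dim\cZ(\Phi^\perp)\ge r$. There is also a family $\cW$ of planes doing phase retrieval in $\RR^d$ with $\dim\cZ(\cW^\perp)\ge r$.
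\end{theorem}

\begin{proof}
Let $m=3r+1$, and give $\RR^m$ the coordinates $w$ and $x_j,y_j,z_j$ for $1\le j\le r$. The set $\cG$ will consist of the maps
\[
g_f=\begin{pmatrix}w&f\\0&w\end{pmatrix},\qquad f\in(\RR^m)^*,
\]
together with $2r$ maps $g_1,\dots,g_{2r}$ close to
\[
g^0_{2j-1}=\begin{pmatrix}x_j&-y_j\\y_j&x_j\end{pmatrix},\qquad
g^0_{2j}=\begin{pmatrix}x_j&-z_j\\z_j&x_j\end{pmatrix}.
\]

The quadratic form $w^2+\sum_l\det g_l^0$ is positive definite, and it stays so under small perturbations. Since $\det g_f=w^2$, this gives (ii).

In the chart $w=1$, the set $Y(\cG)$ is given by the $2r$ equations $\det g_l=1$. For the unperturbed maps, $x_j=0$, $y_j=z_j=1$ is a solution at which the Jacobian in the variables $(y,z)$ is invertible. By the implicit function theorem, $Y(\cG)$ contains an $r$-dimensional manifold for all sufficiently small perturbations.

It remains to arrange (i). Call a tuple $(g_1,\dots,g_{2r})$ bad if there is a plane in $\RR^m$ on which every $g_l$ has rank at most one. The $4\times2$ matrices of rank at most one have codimension three. So for a fixed plane this condition has codimension $6r$. The planes in $\RR^m$ form a manifold of dimension $2(m-2)=6r-2$. Hence the bad tuples form a semialgebraic set of codimension at least two, and we can choose our perturbation outside it.

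Let $N$ be as in (i). The maps $g_f$ give $N(f,f)=0$ for every real linear form $f$, so $\re N=0$. Thus $N=i(uv^T-vu^T)$ for some $u,v\in\RR^m$. The equation $g_lNg_l^T=0$ says that $g_lu$ and $g_lv$ are dependent. Since this holds for all $l$ and the tuple is not bad, $u$ and $v$ are dependent. So $N=0$.

Proposition \ref{det} now applies, because $2m+3=6r+5$.
\end{proof}

\end{document}
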